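# TILT: THE PRICE OF BOUNDED MEMORY IN CLASS-INCREMENTAL CROSS-ENTROPY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class-incremental learner must summarize each class before seeing the classes it will later compete with. We determine what this costs when the softmax model is correct and the feature density is unknown. Consider nearly Gaussian features in $r$ dimensions, with $n$ examples per class. At every budget between orders $r^k\log n$ and $r^{k+1}$ bits, the minimax excess log-loss is asymptotically $\kappa_k$ times that of joint training. The constants $\kappa_k$ are explicit, exceed one, and tend to one. The lower bound covers every encoding and every predictor. An optimal memory divides each class into cells along the directions learned so far and keeps moments of degree at most $k$ in each cell. Its decoder reweights the current class to reproduce those moments, so compression adds variance but no persistent bias. For general subgaussian features, one centroid per class attains the joint-training rate, and moments of a fixed degree come within any prescribed factor of its constant.

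## 1 INTRODUCTION

Continual least squares can equal joint training because a Gram matrix and a label moment are sufficient (Zhuang et al., 2022). Cross-entropy has no comparable finite statistic. QUILT (Anonymous, 2026) therefore combines exact moments with class-wise centroids and corrects for the covariance that the centroids discard. Its analysis proves classification consistency for two exactly Gaussian classes. It leaves open log-loss consistency, non-Gaussian features, and lower bounds for memories other than moments.

These gaps belong to one question. Given a memory budget, how close to joint training can a learner come, and what should it retain?

Existing summaries approximate the historical loss. Their approximation error does not decrease with the sample size, so their guarantees reach the statistical error of joint training only if the summary grows with the data. We use the model to remove this error. Under a correct softmax model, each old class is an exponential tilt of the current class. Every stored average then gives an unbiased equation for the readout. The choice of averages determines only the variance.

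Our main result identifies the smallest variance that any memory permits. For a fixed number of nearly Gaussian classes, the optimal risk is a step function of the memory exponent, with steps only at integers. A memory with $o(r^{k+1})$ bits does no better than $O(r^k)$ suitably chosen averages. This includes replay buffers, synthetic examples, sketches, and generative models.

The theorem assigns separate roles to the two ingredients of QUILT. Cells resolve the directions that separate classes already seen. Moments protect against directions that later classes will introduce. Cell centroids are optimal below $r^2$ bits, and cell Gram matrices are optimal below $r^3$ bits. No fixed polynomial budget equals joint training.

## 2 PROBLEM SETTING AND MOTIVATION

Classes $1,\dots,v$ arrive in order. Arrival $c$ supplies $n$ independent features $x\in\mathbb R^r$ with law $p_c$. An **$M$-bit learner** carries at most $M$ bits from one arrival to the next. It has free randomness and unlimited computation on the current batch. After the last batch, it returns any conditional distribution $\widehat\pi(\cdot\mid x)$.

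Let $\pi(\cdot\mid x)$ be the true posterior under equal class priors. The excess log-loss is

$$\mathcal E=\mathbb E_{x\sim v^{-1}\sum_cp_c}\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\widehat\pi(\cdot\mid x)\big).$$

We compare its expectation with the joint-training benchmark

$$\mathcal E_0=\frac{(v-1)r}{2vn}. \tag{1}$$

**Regular models.** Write $\phi=(1,x)$ and let $\mathbb E_c$ denote expectation under $p_c$. A model is $B$-regular if each $\log(dp_c/dp_{c'})$ is linear in $\phi$, with coefficient norm at most $B$, and

$$G_c:=\mathbb E_c\phi\phi^\top\succeq I/B,\qquad \mathbb E_ce^{u^\top\phi}\le e^{B(1+\|u\|^2)}\quad\text{for all }c,u. \tag{2}$$

Thus the softmax model is correct, and the features are subgaussian and well conditioned. Their shape is otherwise arbitrary.

**Nearly Gaussian models.** Fix affinely independent points $a_1=0,a_2,\dots,a_v\in\mathbb R^{v-1}$. Choose coordinates in arrival order, so that $a_{c,j}=0$ for $j\ge c$ and $a_{c,c-1}>0$. Fix any sequence $\eta=\eta_r\to0$ with $\eta\ge1/r$. The family $\mathcal P_r$ consists of the models

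$$p_c(x)\propto e^{\theta_c^\top x}p(x),\qquad \Big|\frac{p}{\mathcal N(0,\Sigma)}-1\Big|\le\eta,\qquad \|\Sigma^{1/2}\theta_c-\Omega a_c\|\le\eta. \tag{3}$$

Here $I/2\preceq\Sigma\preceq2I$, and $\Omega\in\mathbb R^{r\times(v-1)}$ has orthonormal columns $\omega_1,\dots,\omega_{v-1}$. The learner knows the points $a_c$, but not $p,\Sigma,\Omega$, or $\theta_c$. For large $r$, these models are $B$-regular with a fixed $B$.

At $\eta=0$, Equation (3) would give Gaussian classes with a shared covariance, as in QUILT's analysis. A positive $\eta$ prevents the learner from relying on exact Gaussianity.

## 3 LEARNING FROM STORED AVERAGES AND THE CURRENT CLASS

### 3.1 Match the Old Centroids

Use the last class as reference, so that $dp_c/dp_v=e^{\beta_c^\top\phi}$ and $\beta_v=0$. Then $\pi=\operatorname{softmax}(\beta_1^\top\phi,\dots,\beta_v^\top\phi)$. Every integrable $g$ satisfies

$$\mathbb E_cg=\mathbb E_v\big[g\,e^{\beta_c^\top\phi}\big]. \tag{4}$$

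Let $\widehat{\mathbb E}_c$ denote a sample average. Taking $g=\phi$ leads to the convex problem

$$\widetilde\beta_c\in\arg\min_{\|b\|\le B+1}\ \widehat{\mathbb E}_ve^{b^\top\phi}-b^\top\widehat{\mathbb E}_c\phi. \tag{5}$$

This is the known entropy-balancing estimator (Hainmueller, 2012). It needs only the centroid of class $c$.

### 3.2 Reduce the Variance with Cell Moments

Choose test functions $f_c:\mathbb R^r\to\mathbb R^{v-1}$ for $c<v$, and define

$$\Psi(b)=\sum_{c<v}\Big(\widehat{\mathbb E}_c[f_c\otimes\phi]-\widehat{\mathbb E}_v\big[e^{b_c^\top\phi}f_c\otimes\phi\big]\Big),\qquad \widehat\beta=\widetilde\beta+A\Psi(\widetilde\beta). \tag{6}$$

By Equation (4), $\Psi(\beta)$ has mean zero for every choice of test functions. If $f_c$ is a polynomial of degree less than $k$ on each cell, cell moments determine its historical average. The polynomial coefficients can be chosen after the class has gone.

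> **Algorithm 1: TILT with degree $k$.**
>
> **At each arrival $c$:**
> 1. Set aside $\lceil n/r\rceil$ pilot examples and retain their centroid.
> 2. Apply Equation (5) to the pilot data, with class $c$ as reference. Retain the estimated logits for classes $1,\dots,c$.
> 3. If $c<v$, use these logits to divide the other examples among a fixed number of cells. Retain the averages of $\mathbf 1_{\rm cell}(x)x^\alpha$ for $|\alpha|\le k$.
>
> **At the last arrival:**
>
> 4. Form $f_c$ and $A$ from pilot data, as specified in Appendices A.3 and A.4.
> 5. Evaluate Equations (5)–(6) on the remaining data. Project each $\widehat\beta_c$ onto the ball of radius $B+1$ and return the softmax readout.

**Resources.** Each retained number is clipped to $[-n,n]$ and rounded to a multiple of $1/n$. For fixed $v$, $k$, and cell count, the state has $O(r^k\log n)$ bits. Decoding uses convex minimization and one linear update.

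## 4 THE OPTIMAL RISK AT EACH MEMORY BUDGET

### 4.1 Seen and Unseen Directions

The answer is a calculation in $v-1$ dimensions. Let $\nu_c=\mathcal N(a_c,I_{v-1})$. Its density relative to $\nu_1$ is $L_c(t)=e^{a_c^\top t-\|a_c\|^2/2}$.

At arrival $c$, the coordinates $t_{<c}$ have been seen and $t_{\ge c}$ have not. Define the closed subspace

$$\mathcal G_c=\{g\in L^2(\nu_c):\ g\text{ is a polynomial of degree}<k\text{ in }t_{\ge c}\}.$$

The coefficients may be arbitrary functions of $t_{<c}$. In particular, $\mathcal G_v=L^2(\nu_v)$. Let $\Pi_c$ be the orthogonal projection onto $\mathcal G_c$. For $y\in\mathbb R^v$, put

$$\mathcal I_k(y)=\inf_{q\text{ polynomial}}\ \sum_{c=1}^v\big\|\Pi_c(y_c+q)\big\|^2_{L^2(\nu_c)}. \tag{7}$$

Define $\mathcal I_\infty$ by omitting the projections. In this formula, $y$ represents a change in the readout and $q$ a change in the unknown density that conceals it.

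**Proposition 1 (The risk constants).** *The functions $\mathcal I_k$ and $\mathcal I_\infty$ are quadratic forms whose kernel is the line of constant vectors. Represent them by positive-definite matrices on $\{y_v=0\}$, and set*

$$\kappa_k=\frac{\operatorname{tr}(\mathcal I_\infty\mathcal I_k^{-1})}{v-1}. \tag{8}$$

*Then $\kappa_k$ is nonincreasing, $\kappa_k>1$ for every finite $k\ge1$, and $\kappa_k\to1$.*

### 4.2 Moments and Cells Are Optimal

Let $\mathcal R(M)$ be the infimum of $\sup_{\mathcal P_r}\mathbb E\mathcal E$ over all $M$-bit learners.

**Theorem 2 (Exact memory law).** *Fix the points $a_c$, the sequence $\eta_r$, an integer $k\ge1$, and $\delta>0$. There is a constant $C$ such that the following hold whenever $r\ge C$ and $n\ge r^C$.*

*(a) TILT with at most $Cr^k\log n$ bits has $\sup_{\mathcal P_r}\mathbb E\mathcal E\le(\kappa_k+\delta)\mathcal E_0$.*

*(b) If $M\le r^{k+1}/C$, then $\mathcal R(M)\ge(\kappa_k-\delta)\mathcal E_0$.*

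*(c) With unlimited memory, $|\mathcal R(\infty)/\mathcal E_0-1|\le\delta$.*

Consequently, for every noninteger $\alpha>1$,

$$\frac{\mathcal R(r^\alpha)}{\mathcal R(\infty)}\longrightarrow\kappa_{\lfloor\alpha\rfloor} \tag{9}$$

as $r\to\infty$, provided that $\log n/\log r\to\infty$ and $\log n=r^{o(1)}$. For any fixed accuracy, polynomial $n$ suffices.

The lower bound rests on two facts. An $M$-bit state retains Fisher information of total dimension $O(M)$. The part of the score with degree at least $k$ in the unseen coordinates is spread over at least order $r^{k+1}$ dimensions. A smaller state therefore loses almost all of that part. This produces the projections in Equation (7). Hilbert-space duality turns the same formula into test functions for Equation (6).

### 4.3 Guarantees Without Gaussianity

**Theorem 3 (General subgaussian features).** *The following bounds hold uniformly over $B$-regular models, for $r\ge C$ and $n\ge r^C$.*

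*(a) One centroid per class, decoded by Equation (5), gives $\mathbb E\mathcal E\le C\mathcal E_0$. Here $C$ depends only on $B$, and not on $v$.*

*(b) For every $\delta>0$, class moments of some fixed degree $k$ give $\mathbb E\mathcal E\le(1+\delta)\mathcal E_0$, using $Cr^k\log n$ bits. Here $k$ and $C$ depend only on $B,v,\delta$.*

Part (a) is a uniform risk bound for a known estimator. Part (b) shows that polynomial memory comes arbitrarily close to joint training. By Theorem 2(b) and Proposition 1, its exponent must diverge as $\delta\to0$ once $B$ is large enough to include $\mathcal P_r$.

## 5 TWO CLASSES

For two classes, no direction is known when the first is summarized. One cell suffices, and the constants have a simple form.

**Corollary 4 (Binary risk ratios).** *Let $v=2$, $a_2=s$, and $Z\sim\mathcal N(0,1)$. Write $\sigma$ for the logistic sigmoid. Then $\kappa_k=V_k\,\mathbb E\sigma(sZ-s^2/2)$, where*

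$$V_k=\min\big\{\mathbb Ef(Z)^2+e^{s^2}\mathbb Ef(Z-s)^2:\ \deg f<k,\ \mathbb Ef(Z)=1\big\}.$$

*In particular,*

$$V_1=1+e^{s^2},\qquad V_2=V_1-\frac{s^2e^{2s^2}}{1+(1+s^2)e^{s^2}},\qquad V_k\ge1+\frac{e^{s^2}}{\sum_{j<k}s^{2j}/j!}.$$

Table 1: Approximate optimal risk relative to joint training, from Corollary 4.

| Separation $s$ | $r\log n\ll M\ll r^2$ (centroid) | $r^2\log n\ll M\ll r^3$ (Gram matrix) |
|---|---|---|
| 1 | 1.5 | 1.02 |
| 2 | 12.5 | 2.7 |

The Gram matrix nearly closes the gap for strongly overlapping classes. Confident predictions are more expensive. Whenever $k\le s^2/2$, the ratio $\kappa_k$ is at least $e^{\Omega(s^2)}$ (Appendix A.7). A bounded ratio therefore needs a memory exponent of order at least $s^2$.

## 6 RELATED WORK

**Continual summaries.** QUILT (Anonymous, 2026) supplies the combination of moments and centroids and the Gaussian starting point. Compact Memory fits synthetic points by matching curvature (Jung et al., 2025). Polynomial statistics (Huggins et al., 2017) and coresets (Karnin & Liberty, 2019) approximate the logistic loss without assuming a correct model. For excess loss of order $1/n$, their guarantees require a growing degree or polynomially many points in $n$. Theorem 3 assumes a correct model and keeps a fixed number of entries.

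**Memory lower bounds.** Chen et al. (2022) study continual PAC learning, and Dexter et al. (2024) study data structures for logistic loss. Jenkinson Alvarez (2026) rules out exact logistic updates from a fixed continuous state. Theorem 2 concerns statistical risk and identifies its leading constant. We know of no earlier result that does so for class-incremental softmax regression over all memories.

**Density ratios and summary data.** Logistic regression with class-wise sampling, and its efficiency, are classical (Prentice & Pyke, 1979; Breslow et al., 2000). Qin (1998) studies estimating equations based on Equation (4). Reweighting one sample to match another's means also appears in Sugiyama et al. (2008) and Hainmueller (2012). Imbens & Lancaster (1994) combine individual data with external moments. These estimation principles are not new. Our contribution is to identify which summary is optimal and what risk it attains.

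**Proof techniques.** Combining a Fisher-information trace bound with the van Trees inequality follows Barnes et al. (2020); see also Gill & Levit (1995). Lemma 7 is a version of their bound. Steps at integer polynomial degrees also occur for random-feature and kernel regression (Ghorbani et al., 2021). Those results concern particular predictors, whereas Equation (9) allows every encoding and predictor.

## 7 DISCUSSION AND LIMITATIONS

Within the nearly Gaussian family, moments and cells cannot be improved upon by another memory in the same budget range. The construction differs from QUILT in its use of logit-based cells, separate moments for each cell, and the current batch as a reference sample.

The softmax model must be correct. Otherwise Equation (4) can be biased. The exact constants require nearly Gaussian features, a fixed number of classes, and one class per arrival. The sample-size exponent is not optimized, and the transitions near integer memory exponents are not determined. Importance weights have large variance for well-separated classes. Corollary 4 shows that the resulting loss is unavoidable in this model. We report no experiments and make no claim about accuracy on pretrained encoders.

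## A PROOFS

Constants $C$ may depend on the fixed model parameters and chosen test functions, but not on $r$ or $n$. We assume $n\ge r^{C_0}$ and choose $C_0$ last. All $o(1)$ terms are uniform as $r\to\infty$. We use the standard fact that polynomials are dense in $L^2$ of a finite sum of Gaussian measures.

### A.1 Duality and Proposition 1

In the Hilbert space $\bigoplus_cL^2(\nu_c)$, define

$$\mathcal S_k=\Big\{f:\ f_c\in\mathcal G_c,\ \sum_cL_cf_c=0\Big\}.$$

Define $\mathcal S_\infty$ without the restrictions $f_c\in\mathcal G_c$. Regard $y\in\mathbb R^v$ as a tuple of constant functions.

A tuple $f\in\bigoplus_c\mathcal G_c$ is orthogonal to every $(\Pi_cq)_c$ exactly when $\int q\sum_cL_cf_c\,d\nu_1=0$ for all polynomials $q$. The function $\sum_cL_cf_c/\sum_cL_c$ lies in $L^2(\sum_c\nu_c)$. By density, the orthogonality condition is equivalent to $f\in\mathcal S_k$. Since $y_c\in\mathcal G_c$, it follows that

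$$\mathcal I_k(y)=\|\operatorname{Proj}_{\mathcal S_k}y\|^2. \tag{10}$$

This quadratic form vanishes on constant vectors. For $c<v$, the tuple with $f_c=1$, $f_v=-L_c/L_v$, and other entries zero lies in $\mathcal S_1$. Its inner product with $y$ is $y_c-y_v$. Hence there are no other null vectors.

For $k=\infty$, the projection is $(y_c-\bar y)_c$, where $\bar y=\sum_c\pi^\circ_cy_c$ and $\pi_c^\circ=L_c/\sum_jL_j$. Therefore

$$\mathcal I_\infty(y)=v\,\mathbb E_{t\sim v^{-1}\sum_c\nu_c}\operatorname{Var}_{c\sim\pi^\circ(t)}(y_c). \tag{11}$$

The spaces $\mathcal S_k$ increase, so $\kappa_k$ is nonincreasing and at least one. If $y$ is nonconstant, $y_1-\bar y$ is bounded and nonconstant, because the $L_c$ are linearly independent. It is therefore not a polynomial and does not lie in $\mathcal G_1$. Thus $\mathcal I_k(y)<\mathcal I_\infty(y)$ and $\kappa_k>1$.

For $c<v$, put $\|g\|_{c,*}^2=\int g^2(L_c+L_c^2/L_v)\,d\nu_1$. Components $f_c\in\mathcal G_c$ with finite starred norms determine an element of $\mathcal S_k$ through

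$$f_v=-\sum_{c<v}L_cf_c/L_v. \tag{12}$$

This completion is continuous in those norms.

Any element of $\mathcal S_\infty$ is approximated by its restriction to a large ball. Approximate the first $v-1$ components of that restriction by polynomials in the starred norms, and apply Equation (12). This shows that $\bigcup_k\mathcal S_k$ is dense in $\mathcal S_\infty$. Hence $\kappa_k\to1$. ∎

Call $f\in\mathcal S_k$ *simple* if each $f_c$, $c<v$, is a finite sum of polynomials of degree less than $k$ in $t_{\ge c}$, multiplied by indicators of boxes in $t_{<c}$.

**Lemma 5 (Finitely many cells suffice).** *Simple elements are dense in $\mathcal S_k$.*

*Proof.* Write a member of $\mathcal G_c$ as $\sum_{|\alpha|<k}g_\alpha(t_{<c})\mathrm{He}_\alpha(t_{\ge c})$, using Hermite polynomials. Suppose its coefficients are supported in a fixed box. Its starred norm is then at most a constant times their $L^2$ norms. Indeed, the seen-coordinate factors of the weights are bounded on the box, and the unseen-coordinate integrals are finite Gaussian integrals.

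We obtain such supports one component at a time. The component $f_1$ is a polynomial and has finite starred norm. Suppose $f_1,\dots,f_{c-1}$ have been treated. Let $f'$ be their completion by Equation (12), with components $c,\dots,v-1$ set to zero.

The first $c-1$ components of $f-f'$ vanish. Consequently

$$f'+\mathbf 1\{\|t_{<c}\|_\infty\le T\}(f-f')$$

lies in $\mathcal S_k$ and tends to $f$ as $T\to\infty$. It leaves the earlier components unchanged and gives component $c$ the required support.

After treating $c=v-1$, approximate each coefficient by a step function and apply Equation (12). ∎

### A.2 Expansion of the Estimator

Let $\mathbf F$ be the Hessian of population log-loss at $\beta=(\beta_c)_{c<v}$. Let $\mathbf J$ have blocks $\mathbf J_{jc}=\mathbb E_c[f_{c,j}\phi\phi^\top]$. Define

$$\zeta_c=G_c^{-1}\big(\widehat{\mathbb E}_c\phi-\widehat{\mathbb E}_v[e^{\beta_c^\top\phi}\phi]\big).$$

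**Lemma 6 (One-step error).** *Consider a regular model. Fix $A$ with bounded operator norm and test functions whose moments of each order are bounded under every class. Then $\zeta$ and $\Psi(\beta)$ are centered, with covariances at most $CI/n$. Outside an event of probability $r^Cn^{-4/3}$, both are $O(n^{-1/3})$ and*

$$\widetilde\beta-\beta=\zeta+O(r^Cn^{-2/3}).$$

*Moreover,*

$$\mathbb E\mathcal E(\widehat\beta)\le\tfrac12\,\mathbb E\big\|A\Psi(\beta)+(I-A\mathbf J)\zeta\big\|_{\mathbf F}^2+o(r/n). \tag{13}$$

*Proof.* Equation (2) bounds each fixed moment of $u^\top\phi$ and $e^{u^\top\phi}$ for bounded $u$. By Jensen's inequality over the coordinates, it also bounds those of $e^{\|\phi\|/r}$. Moments of $\|\phi\|$ are at most $r^C$. Equation (4) and Hölder's inequality give the assertions about means and covariances.

Consider the class-$c$ averages of $\phi$ and $f_c\otimes\phi$. Consider also the class-$v$ averages of $e^{\beta_c^\top\phi}$ times each of

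$$\phi,\quad\phi\phi^\top,\quad f_c\otimes\phi,\quad f_c\otimes\phi\phi^\top,\quad(1+\|f_c\|)\|\phi\|^3e^{\|\phi\|/r}.$$

Each centered average has eighth moment at most $r^Cn^{-4}$. By Markov's inequality, all are within $n^{-1/3}$ of their expectations outside an event of the stated probability.

The same bound shows that no stored moment is clipped. In both applications, the test functions have polynomial coefficients bounded by $r^C$. Rounding therefore contributes at most $r^C/n$.

On this event, the objective in Equation (5) has gradient $O(n^{-1/3})$ at $\beta_c$. Throughout the ball of radius $n^{-1/4}\le1/r$ around $\beta_c$, its Hessian is within $r^Cn^{-1/4}$ of $G_c$. Convexity places its minimizer within $O(n^{-1/3})$ of $\beta_c$, in the interior of the constraint set.

Taylor expansion of the stationary equation gives the formula for $\widetilde\beta$. Likewise,

$$\Psi(\widetilde\beta)=\Psi(\beta)-\mathbf J(\widetilde\beta-\beta)+O(r^Cn^{-2/3}).$$

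Substitute these formulas into Equation (6). The final projection is inactive on this event. Population log-loss has bounded third derivatives by Equation (2), so

$$\mathcal E(\widehat\beta)=\tfrac12\|\widehat\beta-\beta\|_{\mathbf F}^2+O(\|\widehat\beta-\beta\|^3).$$

Outside the event, projection keeps $\mathcal E$ bounded. Its contribution is $r^Cn^{-4/3}=o(1/n)$. This proves Equation (13). ∎

The same argument applies to the pilot samples, with $n/r$ in place of $n$. Outside an event of probability $o(1/n)$, all pilot coefficients and the pilot matrices used below have error $o(1)$. We condition on this event. The test functions and $A$ are then independent of the remaining $(1-o(1))n$ examples in each class.

### A.3 Proof of Theorem 2(a)

Let $e_1,\dots,e_{v-1}$ be the first coordinate vectors of $\mathbb R^v$. By Equation (10), the tuples

$$f^{(j)}=\sum_{l<v}(\mathcal I_k^{-1})_{jl}\operatorname{Proj}_{\mathcal S_k}e_l$$

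have Gram matrix $\mathcal I_k^{-1}$ and satisfy

$$\int f_c^{(j)}\,d\nu_c=\mathbf 1\{j=c\}\qquad(j,c<v). \tag{14}$$

Approximate them using Lemma 5. A linear transformation close to the identity restores Equation (14). We obtain simple tuples whose Gram matrix $\Gamma$ satisfies

$$\operatorname{tr}(\mathcal I_\infty\Gamma)\le(v-1)(\kappa_k+\delta/2). \tag{15}$$

**Construction.** Put $t=\Omega^\top\Sigma^{-1/2}x$. The affine function $\log(p_l/p_1)$ has coefficients within $o(1)$ of those of $a_l^\top t-\|a_l\|^2/2$. At arrival $c$, solve this triangular system for $l=2,\dots,c$ using the pilot logits. This gives affine estimates of $t_{<c}$.

Use the boxes of the simple tuples to define cells in those estimated coordinates. At the last arrival, estimate $t_{\ge c}$ in the same way. Let $f_{c,j}(x)$ be $f_c^{(j)}$ evaluated at these two sets of estimates.

On each stored cell, $f_c\otimes\phi$ has degree at most $k$. Its average is therefore available. Take $A=I_{v-1}\otimes\widehat G_v^{-1}$, using the pilot Gram matrix of the last class.

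**Risk.** The update is equivariant under linear changes of $x$, so we analyze it in coordinates where $\Sigma=I$. For matrices of bounded operator norm, write $X\approx Y$ if their squared Frobenius distance is $o(r)$. This relation is preserved by products and implies $\operatorname{tr}X=\operatorname{tr}Y+o(r)$.

Suppose $g$ has bounded $L^2(p_c)$ norm and depends on a bounded number of linear projections of $x$. Then

$$\mathbb E_c[g\phi\phi^\top]\approx(\mathbb E_cg)I. \tag{16}$$

To see this, replace $p_c$ by $\mathcal N(\theta_c,I)$. Their density ratio is $1+O(\eta)$, so the matrix changes by $O(\eta)$ in operator norm. Under the Gaussian law, coordinates orthogonal to $\theta_c$ and to the projections are independent standard normals. The two sides then agree outside a block of bounded dimension.

The estimated coordinates converge to $t$. The test functions are almost everywhere continuous and have polynomial growth, while the density ratios have bounded moments. Their expectations therefore converge to the corresponding integrals against $\nu_c$. Equations (11), (14), and (16) give

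$$A\approx I,\qquad\mathbf J\approx I,\qquad\mathbf F\approx(\mathcal I_\infty/v)\otimes I.$$

The class-$v$ term of $\Psi(\beta)$ has test function $-\sum_{c<v}e^{\beta_c^\top\phi}f_c$. It converges to the completion in Equation (12). The classes are independent, and centering changes each second moment by a bounded rank-one matrix. Hence

$$n\operatorname{Cov}\Psi(\beta)\approx\Gamma\otimes I.$$

Finally, $\operatorname{Cov}\zeta\preceq CI/n$ implies $\mathbb E\|(I-A\mathbf J)\zeta\|^2=o(r/n)$. Equation (13) becomes

$$\mathbb E\mathcal E\le\frac r{2vn}\big(\operatorname{tr}(\mathcal I_\infty\Gamma)+o(1)\big).$$

Equation (15) completes the proof. ∎

### A.4 Proof of Theorem 3

**Part (a).** Put $z_c=(\widetilde\beta_c-\beta_c)^\top\phi$, with $z_v=0$. The inequality $\log u\le u-1$ gives

$$\mathcal E(\widetilde\beta)\le\frac1v\sum_c\mathbb E_c(e^{z_c}-1-z_c)\le\frac Cv\sum_c\|\widetilde\beta_c-\beta_c\|^2.$$

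Apply Lemma 6 separately to each pair $(c,v)$. Each squared error has expectation at most $Cr/n$, with $C$ depending only on $B$. Since $\mathcal E_0\ge r/(4n)$, the claim follows.

**Part (b).** Let $\bar\pi$ contain the first $v-1$ posterior probabilities. The ideal test functions are $f_c=e_c-\bar\pi$, with class-$v$ completion $-\bar\pi$. Direct substitution gives

$$\mathbf J=v\mathbf F,\qquad n\operatorname{Cov}\Psi(\beta)\preceq v\mathbf F. \tag{17}$$

Also $\mathbf F\succeq I/C$. Indeed, for each $c<v$,

$$u^\top\mathbf Fu\ge v^{-1}\mathbb E_v[\pi_c(u_c^\top\phi)^2]\ge\|u_c\|^2/C.$$

The last step uses Cauchy–Schwarz, $G_v\succeq I/B$, and the bounded moments of $1/\pi_c$.

Polynomials approximate every bounded continuous function on $\mathbb R$ in the norm $\sup_z|g(z)|e^{-|z|}$ (Lubinsky, 2007). The multivariate statement follows by cutting off and approximating with sums of products. For any $\epsilon>0$, choose a vector polynomial $P$ that approximates the first $v-1$ softmax coordinates within $\epsilon e^{\|z\|_1}$.

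Take $f_c=e_c-P(\widehat z)$, where $\widehat z$ contains the final pilot logits. Class moments of degree $1+\deg P$ suffice. Each fixed $L^m$ norm of $P(\widehat z)-\bar\pi$ is at most $C_m\epsilon+o(1)$, with $C_m$ independent of $P$. By Hölder's inequality, Equation (17) holds up to operator-norm errors $C\epsilon+o(1)$.

Estimate $\mathbf F$ by inserting the pilot readout and pilot sample into

$$v\mathbf F=\mathbb E_v\big[\pi_v^{-1}(\operatorname{diag}\bar\pi-\bar\pi\bar\pi^\top)\otimes\phi\phi^\top\big].$$

With $A=(v\widehat{\mathbf F})^{-1}$, Equation (13) gives $\mathbb E\mathcal E\le(1+C\epsilon+o(1))\mathcal E_0$. This $C$ is independent of $P$, so we may choose $\epsilon$ small enough. ∎

### A.5 What an Arbitrary Memory Retains

**Lemma 7 (Information in $M$ bits).** *Let $\mathcal H$ be a finite-dimensional inner-product space of functions. Suppose every unit $g$ has variance at most $2$ and satisfies $|g-\mathbb Eg|\le\sqrt{n/M}$, where $M\ge1$. For $n$ independent observations, put*

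$$Z(g)=n^{-1/2}\sum_i\big(g(x_i)-\mathbb Eg\big).$$

*If $S$ is an $M$-bit function of the sample, the quadratic form $Q(g)=\mathbb E\big[\mathbb E[Z(g)\mid S]^2\big]$ satisfies*

$$Q(g)\le\operatorname{Var}g,\qquad\operatorname{tr}Q\le CM.$$

*Proof.* The first bound is Jensen's inequality. For unit $g$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\sqrt MZ(g)}\le e^{2M}$. If $\Pr(S=s)=w_s>0$, conditional Jensen gives

$$\mathbb E[Z(g)\mid S=s]\le2\sqrt M+\log(1/w_s)/\sqrt M.$$

This bounds the norm of the linear functional $g\mapsto\mathbb E[Z(g)\mid S=s]$. The trace of $Q$ is its expected squared norm.

There are at most $2^M$ states, so $\Pr\{\log(1/w_S)>M+z\}\le e^{-z}$. Hence $\mathbb E\log^2(1/w_S)\le CM^2$, which proves the bound. ∎

**Lemma 8 (Unseen directions are lost).** *Fix $\omega_1,\dots,\omega_{c-1}$, and let $\gamma_c=\mathcal N(\Omega a_c,I_r)$. Let $0\preceq Q\preceq2I$ be a quadratic form on polynomials of a fixed bounded degree in $L^2(\gamma_c)$. Draw $(\omega_c,\dots,\omega_{v-1},e)$ as a uniform orthonormal frame orthogonal to the fixed vectors. With $t=\Omega^\top x$, put*

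$$R=(e^\top x)\sum_{|\alpha|\ge k}g_\alpha(t_{<c})\mathrm{He}_\alpha(t_{\ge c}),$$

*where the sum is a fixed polynomial and $R$ lies in the domain of $Q$. Then*

$$\mathbb EQ(R)\le C\sqrt{\operatorname{tr}Q/r^{k+1}}.$$

*Proof.* Let $R'$ use an independent frame. Cauchy–Schwarz in the Frobenius inner product gives

$$\mathbb EQ(R)\le\|Q\|_F\big(\mathbb E\langle R,R'\rangle_{\gamma_c}^2\big)^{1/2},\qquad\|Q\|_F^2\le2\operatorname{tr}Q.$$

Under $\gamma_c$, the coordinates of both frames are centered Gaussians independent of $t_{<c}$. The factor $(e^\top x)\mathrm{He}_\alpha(t_{\ge c})$ is a Hermite polynomial of total degree $|\alpha|+1$. Different degrees are orthogonal. For equal degrees, Wick's formula expresses the inner product as a sum of products of $|\alpha|+1$ inner products between the two frames.

Each such inner product has $L^m$ norm at most $C_m/\sqrt r$. Hölder's inequality therefore gives $\mathbb E\langle R,R'\rangle^2\le Cr^{-(k+1)}$. ∎

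### A.6 Proof of Theorem 2(b) and (c)

We bound a Bayes risk, so we may fix the learner's random seed. Choose a basis $y^1,\dots,y^{v-1}$ of $\{y_v=0\}$ that is orthonormal for $\mathcal I_\infty$ and orthogonal for $\mathcal I_k$. Then

$$\sum_i1/\mathcal I_k(y^i)=(v-1)\kappa_k. \tag{18}$$

Fix $\epsilon>0$. For each $i$, choose a polynomial $q_i$ that attains Equation (7) at $y^i$ within $\epsilon$. Let $K=1+\max_i\deg q_i$.

**The prior.** For a function $g$, write $g^\flat=g\mathbf 1\{\|x\|\le r\}$. Let $h$ list the orthonormal Hermite polynomials of degree at most $K$ on $\mathbb R^r$. Draw $\Omega$ uniformly and set

$$p_c(x)\propto\exp\big((\Omega a_c+u_c)^\top x+\lambda^\top h^\flat(x)\big)\,\mathcal N(x;0,I).$$

Independently of $\Omega$, draw all coordinates of $\vartheta=(\lambda,u_1,\dots,u_v)$ independently with density

$$w^{-1}\cos^2\big(\pi z/(2w)\big),\qquad|z|\le w:=r/\sqrt n.$$

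The prior Fisher information is $O(n/r^2)I$. Both $\|u_c\|$ and $\sup|\lambda^\top h^\flat|$ are at most $r^C/\sqrt n$. Every resulting model therefore lies in $\mathcal P_r$.

Give the final predictor $\Omega$, all states $S_1,\dots,S_{v-1}$, and the last batch. This can only reduce its risk.

**Reduction to estimation.** Let $\varrho=r^C/\sqrt n$. The logits differ from those of $\pi^\circ(\Omega^\top x)$ by affine functions $\ell_c=u_c^\top x+b_c$, each of coefficient norm at most $\varrho$. Where $\varrho\|\phi\|\le1$,

$$\pi_c=\pi_c^\circ\Big(1+\ell_c-\sum_j\pi_j^\circ\ell_j+O(\varrho^2\|\phi\|^2)\Big).$$

The Bayes predictor averages these probabilities under the posterior of $\vartheta$, reweighted by the marginal density at $x$. That reweighting is $1+O(\varrho\|\phi\|)$. The predictor therefore has the same expansion with $\ell_c$ replaced by its posterior mean $\widehat\ell_c$. Its KL error is

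$$\tfrac12\operatorname{Var}_{c\sim\pi^\circ}(\ell_c-\widehat\ell_c)+O(\varrho^3\|\phi\|^3).$$

This also holds when $\varrho\|\phi\|>1$, because all log-probability ratios are $O(\varrho\|\phi\|)$. Integrating the remainder and replacing the marginal by $v^{-1}\sum_c\gamma_c$ costs $O(r^Cn^{-3/2})$.

Under that mixture, the coordinates orthogonal to $\Omega$ are standard normals independent of $t$. Their contributions to the quadratic term add, and the remaining contribution is nonnegative.

Let $e$ be a uniform unit vector orthogonal to $\Omega$. Write $\widehat u_c$ for the posterior mean and put $\Delta_e=(e^\top(u_c-\widehat u_c))_c$. Equation (11) gives

$$\mathbb E\mathcal E\ge\frac{r-v+1}{2v}\sum_i\mathbb E\big[\mathcal I_\infty(y^i,\Delta_e)^2\big]-o(1/n), \tag{19}$$

where $\mathcal I_\infty(\cdot,\cdot)$ is the associated bilinear form.

**A direction that is hard to detect.** Fix $i$. Given $\Omega$ and $e$, let $D$ be the following direction in parameter space. It changes $u_c$ by $y_c^ie$, and changes $\lambda$ by the Hermite coefficients of $(e^\top x)q_i(t)$. Its norm is bounded.

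The functional $\psi(\vartheta)=\mathcal I_\infty(y^i,(e^\top u_c)_c)$ has derivative one along $D$. Integration by parts and Cauchy–Schwarz give the van Trees inequality

$$\mathbb E\big[(\psi-\widehat\psi)^2\mid\Omega,e\big]\ge\frac1{\mathbb E_\vartheta\mathsf I_\vartheta(D)+O(n/r^2)}. \tag{20}$$

Here $\mathsf I_\vartheta(D)$ is the directional Fisher information of the states and the last batch. The prior vanishes at its boundary. Each state probability is an integral of a smooth exponential-family density over a fixed set, so the required differentiation is valid.

**Information in the states.** Before centering, the score of one class-$c$ observation along $D$ is

$$g_c^\flat+y_c^i(e^\top x)\mathbf 1\{\|x\|>r\},\qquad g_c=(e^\top x)\big(y_c^i+q_i(t)\big).$$

The second term has $L^2$ norm $o(1)$. The conditional score of $S_c$ is the conditional expectation of the batch score given $S_1,\dots,S_c$. These scores are martingale differences, so their informations add.

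For $c<v$ and polynomials $g$ of degree at most $K$, define

$$Q_c(g)=\mathbb E\big[\mathbb E[Z_c(g^\flat)\mid S_1,\dots,S_c]^2\big],$$

where $Z_c$ is the centered, normalized sum over batch $c$. All parameters are fixed in this definition.

On $\{\|x\|\le r\}$, we have $p_c/\gamma_c=1+o(1)$ uniformly. Unit polynomials in $L^2(\gamma_c)$ are bounded there by $r^C$. Apply Lemma 7 conditionally on the earlier states and average over them. It gives

$$0\preceq Q_c\preceq(1+o(1))I,\qquad\operatorname{tr}Q_c\le CM.$$

The laws of the first $c$ batches depend on $\Omega$ only through $\omega_1,\dots,\omega_{c-1}$. The same is true of $Q_c$. Given these vectors and $\vartheta$, the remaining frame is still uniform, so Lemma 8 applies.

Write

$$g_c=(e^\top x)\Pi_c(y_c^i+q_i)+R_c.$$

The residual has the form required by that lemma. The triangle inequality for $Q_c^{1/2}$ yields

$$\big(\mathbb EQ_c(g_c)\big)^{1/2}\le\|\Pi_c(y_c^i+q_i)\|_{L^2(\nu_c)}+C(M/r^{k+1})^{1/4}+o(1).$$

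The last batch has information at most $n(\|y_v^i+q_i\|^2_{L^2(\nu_v)}+o(1))$, and $\Pi_v$ is the identity. If $M/r^{k+1}$ is below a sufficiently small constant, summing over the classes gives

$$\mathbb E\,\mathsf I_\vartheta(D)\le n\big(\mathcal I_k(y^i)+2\epsilon+o(1)\big).$$

Average Equation (20) over $\Omega$ and $e$ using Jensen's inequality, and substitute into Equation (19). We obtain

$$\mathbb E\mathcal E\ge\frac r{2vn}\left(\sum_i\frac1{\mathcal I_k(y^i)+2\epsilon}-o(1)\right).$$

For small enough $\epsilon$, Equation (18) proves part (b).

With unlimited memory, treat every batch as we treated the last one, and choose $q_i$ for $\mathcal I_\infty$. This gives $\mathcal R(\infty)\ge(1-\delta)\mathcal E_0$. Theorem 3(b) supplies the matching upper bound and proves part (c). ∎

### A.7 Proof of Corollary 4

For two classes, $\mathcal S_k$ consists of the pairs $(f,-f/L_2)$ with $\deg f<k$. Such a pair has squared norm

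$$\mathbb Ef(Z)^2+e^{s^2}\mathbb Ef(Z-s)^2,$$

and its inner product with $(1,0)$ is $\mathbb Ef(Z)$. Equation (10) gives $\mathcal I_k=1/V_k$. Equation (11) gives $\mathcal I_\infty=\mathbb E\sigma(sZ-s^2/2)$. Taking $f=1$, and then minimizing over $f(z)=1+bz$, gives $V_1$ and $V_2$.

For the lower bound, put $g(z)=f(z-s)$. The constraint becomes $\mathbb E[g(Z)e^{sZ-s^2/2}]=1$. The exponential has orthonormal Hermite coefficients $s^j/\sqrt{j!}$. Cauchy–Schwarz gives

$$\mathbb Eg(Z)^2\ge\Big(\sum_{j<k}s^{2j}/j!\Big)^{-1}.$$

Together with $\mathbb Ef(Z)^2\ge1$, this proves the stated bound.

Finally, $\sum_{j<k}s^{2j}/j!\le2^ke^{s^2/2}$ and $\mathcal I_\infty\ge\frac12\Pr(Z\ge s/2)$. For $k\le s^2/2$,

$$\kappa_k\ge\tfrac12e^{(1-\log2)s^2/2}\Pr(Z\ge s/2).$$

Since $(1-\log2)/2>1/8$, the right side is $e^{\Omega(s^2)}$ as $s\to\infty$. ∎
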